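# Feasible Perturbations and Shadow Prices of Degenerate Analytic Convex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how a feasible convex program on $R^n$ responds to a change $b$ in its right-hand side. No constraint qualification is assumed, but the constraints that are binding on the whole feasible set must be analytic. First, we prove a local Farkas lemma: a fixed finite system of inequalities, built from linear forms in $b$ and their even roots, describes the set of small feasible right-hand sides up to a constant scale factor. Second, for every finite convex objective with finite infimum, the gain from a relaxation $b\in[0,1]^m$ is, within constant factors, a minimum of finitely many sums of terms $b_k^{1/\nu}$, with $\nu=1$ or $\nu$ even. These sums are obtained from the subspaces on which the Lagrange multiplier relation holds. Every such minimum occurs if additional linear constraints may be held fixed. Third, when all the data are analytic and the infimum is attained, we obtain a marginal value formula, with its exact exponent and coefficient, in every feasible direction.

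**Key Words.** Farkas lemma, stability, shadow prices, Lagrange multipliers, analytic convex functions, equality set.

## 1. Introduction

This paper concerns the family of *convex programs*

$$\text{(P}_b)\qquad \mu(b)=\inf\{f(x): g^k(x)\le b_k,\ k\in\mathcal P=\{1,\dots,m\}\},$$

where $f,g^k:R^n\to R$ are convex. We write $F(b)$ for the feasible set, put $F=F(0)$ and $\mu=\mu(0)$, and assume that $F\neq\varnothing$. A vector $b$ is *feasible* if $F(b)\ne\varnothing$. The *equality set* $\mathcal P^=$ consists of the indices $k$ for which $g^k$ vanishes on all of $F$. Our standing assumption is

(A) $\quad g^k$ is real analytic on $R^n$ for each $k\in\mathcal P^=$.

Without a constraint qualification, the Lagrange multiplier relation

$$f(x)+\sum_{k\in\mathcal P}\lambda_kg^k(x)\ge\mu\quad\text{for all }x\in\Omega,\qquad\lambda\ge0,\tag{1}$$

may be available only on proper subsets $\Omega$ of $R^n$. Wolkowicz (Ref. 1) enlarged the set used by Abrams and Kerzner (Ref. 2), by aggregating the equality constraints into one function $h=\sum\alpha_kg^k$. His motive was that a larger $\Omega$ says more about stability under changes of $b$. We turn this principle into two-sided estimates, by answering three questions.

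(a) *Which perturbations are feasible?* For linear constraints, the Farkas lemma answers with finitely many inequalities $\alpha b\ge0$. Under (A), finitely many aggregates still suffice for all small $b$, of any signs, once each inequality is corrected by an explicit root term. The corrected system is necessary with a large coefficient on that term and sufficient with a small one (Theorem 3.1).

(b) *How far does the optimal value move?* Under (A), if $\mu$ is finite, there is a finite set $\mathcal S\subset\{0,1,2,4,6,\dots\}^m$ such that

$$\mu-\mu(b)\asymp\min_{\nu\in\mathcal S}\ \sum_{k:\,\nu_k\ne0}b_k^{1/\nu_k},\qquad b\in[0,1]^m.\tag{2}$$

Here $\asymp$ means that each side is at most a constant times the other. The objective affects $\mathcal S$ only through finitely many tests of the form (1). A companion estimate covers perturbations of mixed sign (Theorem 4.1 and Corollary 4.1).

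(c) *What replaces the shadow prices?* Suppose that all the data are analytic and $\mu$ is attained. Then, in each feasible direction, either the optimal value has a finite directional derivative, or its change is asymptotic to $\gamma t^{1/N}$ with $N$ even and $\gamma<0$. In both cases, the coefficient comes from a convex polynomial program satisfying Slater's condition (Theorem 5.1).

Shadow prices and regions of stability for unstable programs were studied in Refs. 3–4, and the absence of a duality gap for faithfully convex data in Ref. 5. Exact duality without a constraint qualification is given in Refs. 6–7; there, the certificate depends on the right-hand side. Hölder error bounds are known for convex quadratic systems (Ref. 8) and convex polynomial systems (Refs. 9–10). In particular, Yi, Li, and Pong (Ref. 10) obtain the sharp worst-case exponent $d^{-\min\{m,n\}}$ in degree $d$. These are upper estimates in terms of one scalar residual. Our Lemma 3.2 follows their inductive pattern, but our theorems give matching lower estimates for each individual program, uniformly in the vector $b$. Expansions of order $\sqrt t$ in the absence of multipliers appear in Refs. 11–12. They allow nonconvex data and more general perturbations, but need directional regularity and a second-order sufficient condition. We need neither.

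Our analytic tool is the normal form of Schulz (Ref. 13) for a single convex function; see also Ref. 14. Lemmas 2.1 and 2.2 are versions of his result, proved here in the form that we need.

## 2. Preliminaries

We abbreviate $\mathcal P^=$ to $E$. By averaging feasible points and translating, we arrange that

$$0\in F,\qquad g^k(0)<0\quad\text{for }k\notin E.\tag{3}$$

For $k\in E$, write

$$g^k(x)=\ell_kx+r_k(x),\qquad\ell_k=\nabla g^k(0).$$

Then $r_k$ is analytic, convex, and nonnegative, and $r_k(0)=0$.

We use the maximum norm $|b|$ for right-hand sides and the Euclidean norm $\|x\|$ on $R^n$. An empty maximum is $0$, and an empty minimum is $+\infty$. The letters $c,C$ denote positive constants, which may change from line to line. In Sections 2–4, they never depend on $b$.

We use three standard facts.

(F1) A finite convex function that is constant on a line is constant on every parallel line (Ref. 15, Section 8).

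(F2) A convex program with finite-valued data and finite infimum has Lagrange multipliers if some feasible point satisfies all the nonaffine inequality constraints strictly. Affine equations are allowed (Ref. 15, Theorem 28.2).

(F3) The distance from a point to the solution set of a consistent linear system $Az\le d$ is at most a constant times its largest violation. The constant depends only on $A$ (Ref. 16).

In the next two lemmas, $r\ge0$ is an analytic convex function on $R^n$ with $r(0)=0$. Let $\operatorname{ord}(d)$ be the order of vanishing of $s\mapsto r(sd)$ at $s=0$. It is a positive even integer or $\infty$. Since

$$r(s(d+d'))\le\max\{r(2sd),r(2sd')\},$$

each set $\{d:\operatorname{ord}(d)\ge q\}$ is a subspace.

**Lemma 2.1.** Suppose that $e_1,\dots,e_p\in R^n$ and $\omega,\omega_1,\dots,\omega_p>0$ satisfy $\omega_i\operatorname{ord}(e_i)\ge\omega$ for all $i$. Then

$$\hat r(y)=\lim_{t\downarrow0}t^{-\omega}\,r\Big(\sum_it^{\omega_i}y_ie_i\Big)$$

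exists uniformly on bounded sets. The function $\hat r$ is a nonnegative convex polynomial, and

$$\hat r(t^{\omega_1}y_1,\dots,t^{\omega_p}y_p)=t^\omega\hat r(y),\qquad t>0.$$

If $\omega_i\operatorname{ord}(e_i)>\omega$, then $\hat r$ does not depend on $y_i$.

**Proof.** For each $y$, convexity gives

$$0\le r\Big(\sum_it^{\omega_i}y_ie_i\Big)\le\max_ir(p\,t^{\omega_i}y_ie_i)=O(t^\omega).$$

Give $y_i$ the weight $\omega_i$, and group the Taylor monomials of $r(\sum y_ie_i)$ by total weight. The estimate shows that every group of weight less than $\omega$ is zero. By Taylor's theorem, the limit exists locally uniformly and equals the group of weight $\omega$. Convexity and nonnegativity pass to the limit. If $\omega_i\operatorname{ord}(e_i)>\omega$, then $\hat r$ vanishes on the $i$th axis, and (F1) applies. □

**Lemma 2.2.** There are linear forms $a_1,\dots,a_p$ and positive even integers $q_1,\dots,q_p$ such that $r(x)$ depends only on the numbers $a_jx$, and

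$$\operatorname{ord}(d)=\min\{q_j:a_jd\ne0\}.\tag{4}$$

Moreover, put $\kappa(x)=\max_j|a_jx|^{q_j}$. For every $B>0$, there is $C$ such that

$$C^{-1}\kappa(x)\le r(x)\le C\kappa(x)\quad\text{whenever }\min\{r(x),\kappa(x)\}\le B.\tag{5}$$

**Proof.** Choose a basis $e_1,\dots,e_n$ containing a basis of each subspace $\{d:\operatorname{ord}(d)\ge q\}$. Let $a_1,\dots,a_n$ be the dual basis and $q_j=\operatorname{ord}(e_j)$, numbered so that $q_j$ is finite exactly when $j\le p$. This gives (4). For $j>p$, analyticity shows that $r$ vanishes on the line through $e_j$. By (F1), $r$ does not depend on these coordinates, so we may assume that $p=n\ge1$.

Apply Lemma 2.1 with $\omega_j=1/q_j$ and $\omega=1$. The zero set $Z$ of $\hat r$ is convex and contains $0$. A polynomial that vanishes on a segment vanishes on its line, so $Z$ is a subspace. It is invariant under the diagonal map $y_j\mapsto2^{1/q_j}y_j$, and is therefore spanned by eigenvectors of this map. An eigenvector $y$ is supported on indices with a common value $q_j=q$. By (4),

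$$\hat r(y)=\lim_{t\downarrow0}t^{-1}r\Big(t^{1/q}\sum_jy_je_j\Big)>0.$$

Hence $Z=\{0\}$.

Every $x\ne0$ can be written as $\sum t^{1/q_j}y_je_j$, with $t=\kappa(x)$ and $\max|y_j|=1$. Uniform convergence now gives (5) near the origin. By convexity, $r$ is positive away from the origin and has bounded level sets. Compactness gives (5) in general. □

We apply Lemma 2.2 to each $r_k$, $k\in E$, and index the resulting pairs $(a_j,q_j)$ by disjoint sets $J_k$. Let $J=\bigcup_kJ_k$, and write $k(j)=k$ for $j\in J_k$. Every $g^k$, $k\in E$, is invariant under translation by the subspace

$$D=\{x:\ell_kx=0\ (k\in E),\ a_jx=0\ (j\in J)\}.$$

This is the cone of directions of constancy $D^=_{\mathcal P^=}$ of Refs. 1–2.

Next, take the cone of all $(\alpha,\beta)\in R^E\times R^J$ satisfying

$$\sum_{k\in E}\alpha_k\ell_k+\sum_{j\in J}\beta_ja_j=0,\qquad\alpha\ge0.\tag{6}$$

Its intersection with each closed orthant has finitely many extreme rays. From each such ray with $\alpha\ne0$, select the point with $\sum\alpha_k=1$. We call these finitely many points *circuits*, and write $\alpha b=\sum_{k\in E}\alpha_kb_k$. For a circuit, the aggregate $h=\sum\alpha_kg^k$ is nonnegative on the subspace $\{x:a_jx=0\text{ whenever }\beta_j\ne0\}$.

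**Lemma 2.3.** Let $d\in R^E$ and $s\in R^J$, with $s\ge0$. The system

$$\ell_kz\le d_k\quad(k\in E),\qquad|a_jz|\le s_j\quad(j\in J)$$

is consistent iff $\alpha d+\sum_j|\beta_j|s_j\ge0$ for every circuit.

**Proof.** By the linear Farkas lemma, consistency is equivalent to this inequality on the whole cone (6). Its left side is linear on each orthant, and is nonnegative when $\alpha=0$. □

## 3. Farkas Lemma for Analytic Constraints

The algorithm of Ref. 2 identifies, in successive rounds, the constraints that have no slack. The following recursion measures how much slack a perturbation $b$ gives them. For $|b|\le1$ and $k\in E$, set $\sigma^0_k(b)=+\infty$ and

$$\sigma_k^{i+1}(b)=\min_{\substack{\text{circuits }(\alpha,\beta)\\ \alpha_k>0}}\ \max\Big\{|\alpha b|,\ \max_{\beta_j\ne0}\ \sigma^i_{k(j)}(b)^{1/q_j}\Big\}.\tag{7}$$

Define

$$\sigma_k=\sigma^m_k,\qquad w_j=\sigma_{k(j)}^{1/q_j},\qquad w_\beta=\max_{\beta_j\ne0}w_j.$$

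**Lemma 3.1.** We have $\sigma^{m+1}=\sigma^m$ and $0\le\sigma_k\le1$. Each $\sigma_k$ is a finite minimum of finite maxima of functions $|\alpha b|^{1/\nu}$, where $\alpha$ comes from a circuit and $\nu$ is $1$ or even. For every circuit,

$$\sum_k\alpha_k\sigma_k(b)\le|\alpha b|+w_\beta(b).\tag{8}$$

**Proof.** By induction, $\sigma^i_k$ is nonincreasing in $i$ and lies in $[0,1]\cup\{\infty\}$. On this set, $s^{1/q}\ge s$.

Termination follows as for shortest paths (cf. Ref. 17). Suppose that $i\ge1$ and $\sigma_k^{i+1}<\sigma_k^i$. One of the inputs of a minimizing circuit in (7) must have decreased in the previous round. So, for some $l$,

$$\sigma^i_l<\sigma_l^{i-1},\qquad\sigma^i_l\le\sigma^{i+1}_k.$$

If $\sigma^{m+1}\ne\sigma^m$, we thus obtain indices $k_1,\dots,k_{m+1}$ such that $\sigma^i_{k_i}<\sigma^{i-1}_{k_i}$ and $\sigma^i_{k_i}$ is nondecreasing in $i$. Two of them coincide, say $k_i=k_{i'}=k$ with $i<i'$. This gives the contradiction

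$$\sigma_k^{i'}<\sigma_k^{i'-1}\le\sigma_k^i\le\sigma_k^{i'}.$$

Hence $\sigma$ is a fixed point of (7). Since $\sum\alpha_k=1$, this implies (8).

Let $E'=\{k\in E:\sigma_k<\infty\}$ and $J'=\bigcup_{k\in E'}J_k$. By the fixed point property, a circuit whose $\beta$ is supported in $J'$ has its $\alpha$ supported in $E'$. Apply Lemma 2.3 with $d_k=0$ on $E'$ and $d_k=-1$ elsewhere, and with $s_j=0$ on $J'$ and $s_j$ large elsewhere. We obtain $z$ such that

$$g^k(tz)=t\ell_kz\le0\quad(k\in E',\ t\ge0),\qquad\ell_kz<0\quad(k\in E\setminus E').$$

By (3), $tz\in F$ for small $t>0$, and the constraints in $E\setminus E'$ are strict there. The definition of $E$ forces $E'=E$.

Finally, whether $\sigma^i_k(b)$ is finite does not depend on $b$. The stated form follows by induction, since roots commute with maxima and minima, and maxima distribute over minima. □

In particular, $\sigma$ and $w$ are continuous, vanish at $b=0$, and do not increase when $b$ is multiplied by a number in $[0,1]$.

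**Lemma 3.2.** If $|b|\le1$ and $g^k(x)\le b_k$ for all $k\in E$, then

$$0\le r_k(x)\le b_k-\ell_kx\le C\sigma_k(b)\quad(k\in E),\qquad|a_jx|\le Cw_j(b)\quad(j\in J).\tag{9}$$

Consequently, $F\subset D$, and the distance from such points $x$ to $D$ tends to $0$ uniformly as $b\to0$.

**Proof.** The first two inequalities are immediate. For every circuit, (6) gives

$$0\le\sum_{l\in E}\alpha_l(b_l-\ell_lx)=\alpha b+\sum_j\beta_ja_jx,\tag{10}$$

and each term of the first sum is nonnegative. We prove by induction that

$$b_k-\ell_kx\le C_i\sigma^i_k(b),\qquad|a_jx|\le C_i\,\sigma^i_{k(j)}(b)^{1/q_j}.$$

These statements are empty when their right sides are infinite, as they are for $i=0$. If $\sigma_k^{i+1}$ is finite, apply (10) to a minimizing circuit in (7). This gives the first estimate at stage $i+1$. It bounds $r_k(x)$ by a constant times $\sigma_k^{i+1}\le1$, so (5) gives the second estimate for $j\in J_k$. Take $i=m$.

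The last assertions hold because (9) bounds all the forms that define $D$. □

**Theorem 3.1.** Assume (A) and $F\ne\varnothing$. There are constants $K>0$ and $\varepsilon,\delta\in(0,1]$ such that, for every $b\in R^m$ with $|b|\le\delta$, each of the following statements implies the next:

(i) $b$ is feasible;

(ii) for every circuit $(\alpha,\beta)$,

$$\alpha b+Kw_\beta(b)\ge0;\tag{11}$$

(iii) $\varepsilon b$ is feasible, and some $x\in F(\varepsilon b)$ satisfies

$$g^k(x)\le\varepsilon b_k-\tfrac12\varepsilon\sigma_k(b)\quad\text{for all }k\in E.$$

Moreover, if $|b|\le\varepsilon\delta$ and (11) holds for every circuit with $\varepsilon K$ in place of $K$, then $b$ is feasible.

**Proof.** That (i) implies (ii), for a suitable $K$, follows from (9) and (10).

Assume (ii). Then $\alpha b-|\alpha b|\ge-2Kw_\beta$, and (8) yields

$$\sum_k\alpha_k(b_k-\sigma_k)\ge-(2K+1)w_\beta.$$

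Choose $M\ge1$ so that $M|\beta_j|\ge2K+1$ for every nonzero entry $\beta_j$ of every circuit. By Lemma 2.3, there is $z$ with

$$\ell_kz\le b_k-\sigma_k(b)\quad(k\in E),\qquad|a_jz|\le Mw_j(b)\quad(j\in J).\tag{12}$$

We may take $z\in D^\perp$. Let $\varepsilon\le1/M$. Since every $q_j\ge2$, (5) gives $r_k(\varepsilon z)\le C\varepsilon^2M^2\sigma_k$. Therefore,

$$g^k(\varepsilon z)\le\varepsilon b_k-\varepsilon\sigma_k+C\varepsilon^2M^2\sigma_k,\qquad k\in E.$$

Fix $\varepsilon$ so that also $C\varepsilon M^2\le1/2$. Then $x=\varepsilon z$ satisfies the inequalities displayed in (iii). By Lemma 3.2, $x\to0$ as $b\to0$. By (3), the constraints outside $E$ hold as well, once $\delta$ is small. This proves (iii).

Under the hypothesis of the last assertion, $b/\varepsilon$ satisfies (ii), because $w_\beta(b/\varepsilon)\ge w_\beta(b)$. Apply (iii) to $b/\varepsilon$. □

The derivation of (12) did not use the smallness of $\delta$. Thus (12) is consistent for every feasible $b$ with $|b|\le1$; we need this in Section 4.

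**Remark 3.1.** For affine constraints, $J=\varnothing$, and (11) is the classical Farkas condition. In general, (9) and (iii) give $\sigma_k$ an intrinsic meaning. For small feasible $b$, it is, within constant factors, the largest slack of the $k$th constraint on $F(\varepsilon b)$.

The theorem also describes the epigraph of the optimal value near $(0,\mu)$, up to a fixed scale factor.

**Corollary 3.1.** Suppose that $f$ and all the $g^k$ are analytic and that $\mu$ is attained. Form the inequalities (11) for the system enlarged by the constraint $f(x)-\mu\le b_0$. For all sufficiently small $(b_0,b)$, they hold if $\mu(b)<\mu+b_0$, and they imply that $\mu(\varepsilon b)\le\mu+\varepsilon b_0$.

**Proof.** The enlarged system is consistent at $(b_0,b)=0$ and satisfies (A). Apply Theorem 3.1. □

**Example 3.1.** On $R^3$, let

$$g^1=x_1+x_2^2,\qquad g^2=-x_1,\qquad g^3=x_3^4-x_2,\qquad g^4=x_3^6.$$

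Here $F=\{0\}$ and $E=\mathcal P$. There are three circuits, and

$$\sigma_1=\sigma_2=\tfrac12|b_1+b_2|,\qquad\sigma_3=\max\{|b_3|,\sigma_1^{1/2}\},\qquad\sigma_4=|b_4|.$$

The system (11) reads

$$b_1+b_2\ge0,\qquad b_3+K\sigma_1^{1/2}\ge0,\qquad b_4\ge0.$$

It is exact for $K=\sqrt2$. Multiplying $x_2^2$ by a positive number changes this value of $K$, while the data $\ell_k,a_j,q_j$ can be kept the same. So no test that uses only these data can dispense with the constants in Theorem 3.1.

## 4. Stability and the Multiplier Relation

In this section, $f$ is any finite convex function for which $\mu$ is finite. The infimum need not be attained. For $T\subset J$, let

$$\Omega_T=\{x:a_jx=0\text{ for all }j\in T\}.$$

For $I\subset\mathcal P$, we call the pair $(I,T)$ *admissible* if (1) holds on $\Omega_T$ for some $\lambda\ge0$ supported in $I$. The pair $(\mathcal P,J)$ is always admissible, by (F2) and (3), because $F\subset\Omega_J$ and the equality constraints are linear on $\Omega_J$.

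Note that $\Omega_J$ is the subspace $\bigcap_k\mathcal N(A_k)$ of Ref. 1, Remark 4.1, and that every $\Omega_T$ contains it. If the data are differentiable and $x^*$ is optimal, admissibility means that

$$\nabla f(x^*)+\sum_{k\in I,\ g^k(x^*)=0}\lambda_k\nabla g^k(x^*)\in\Omega_T^\perp,\qquad\lambda_k\ge0,$$

is consistent. This is the optimality test of Ref. 1, Eq. (7), with $G=\Omega_T^\perp$ and with the multipliers restricted to $I$.

Define

$$\Phi(b)=\min_{(I,T)\text{ admissible}}\max\Big\{\max_{k\in I}b_k,\ \max_{j\in T}w_j(b)\Big\},\qquad b\in[0,1]^m,$$

$$\Psi(b)=\min_{(\mathcal P,T)\text{ admissible}}\ \max_{j\in T}w_j(b),\qquad|b|\le1.$$

**Theorem 4.1.** Assume (A), and let $\mu$ be finite. There are constants $c,C>0$ and $\theta\in(0,1]$ such that:

(i) for every $b\in[0,1]^m$,

$$c\,\Phi(b)\le\mu-\mu(b)\le C\,\Phi(b);$$

(ii) for every feasible $b$ with $|b|\le1$,

$$c\,\Psi(b)-C|b|\le\mu-\mu(\theta b)\le C\,\Psi(b)+C|b|.$$

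**Proof.** We begin with the upper estimates. For each admissible pair $(I,T)$, fix $\lambda$ as in (1). Apply (F2) to the minimization of $f+\sum\lambda_kg^k$ subject to $a_jx=0$, $j\in T$. We obtain numbers $\xi_j$ such that

$$f(x)+\sum_{k\in I}\lambda_kg^k(x)+\sum_{j\in T}\xi_ja_jx\ge\mu\quad\text{for all }x\in R^n.$$

For $x\in F(b)$, (9) then gives

$$\mu-f(x)\le\sum_{k\in I}\lambda_kb_k+C\max_{j\in T}w_j(b).$$

There are finitely many pairs, and $w_j(\theta b)\le w_j(b)$. Both upper estimates follow.

For the lower estimates, we first attach an improving point to each inadmissible pair $(I,T)$. The program

$$\inf\{f(x):x\in\Omega_T,\ \ell_kx\le0\ (k\in I\cap E),\ g^k(x)\le0\ (k\in I\setminus E)\}$$

has value less than $\mu$. Otherwise (F2), (3), and $g^k(x)\ge\ell_kx$ would make the pair admissible. Take a feasible point of this program at which $f<\mu$, and move it slightly toward the origin. This gives $u=u_{I,T}\in\Omega_T$ with

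$$f(u)<\mu,\qquad\ell_ku\le0\quad(k\in I\cap E),\qquad g^k(u)<0\quad(k\in I\setminus E).\tag{13}$$

Let $U$ be the finite set consisting of these points and the origin.

Next, we correct a step toward $u$ for the curvature of the equality constraints. Suppose that

$$b\text{ is feasible},\quad|b|\le1,\quad0<\tau\le1,\quad b_k\ge-\tau\ \text{ for all }k,$$

and that $u\in U\cap\Omega_T$, where $T=\{j:w_j(b)<\tau\}$. Put $\rho_k=\min\{\sigma_k(b),\tau\}$. By (12), the system

$$\ell_kz\le b_k-\rho_k\quad(k\in E),\qquad|a_jz|\le Mw_j(b)\quad(j\in J)$$

is consistent. The origin violates it by at most $2\tau$. By (F3), it has a solution $z$ with $\|z\|\le C\tau$.

Let $0<\eta\le1$ and $v=\tau u+\eta z$. Treating $j\in T$ and $j\notin T$ separately, we see that

$$|a_jv|\le C\min\{w_j(b),\tau\}.$$

By (5), $r_k(sv)\le Cs^2\rho_k$ for all $s>0$ below a fixed constant. Hence there is $s(\eta)\in(0,1]$, independent of $b,\tau,u$, such that

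$$g^k(sv)\le s(\tau\ell_ku+\eta b_k)-s\eta\rho_k+Cs^2\rho_k\le s(\tau\ell_ku+\eta b_k)$$

for $k\in E$ and $0<s\le s(\eta)$.

For $x'\in F$, put

$$x=(1-s\tau)x'+sv=(1-s\tau)x'+s\tau(u+\eta z/\tau).$$

Since $x'\in D$, we have $g^k(x)=g^k(sv)$ for $k\in E$. For $f$ and the other constraints, we use convexity and the Lipschitz property on bounded sets. There is thus a constant $C_0$, independent of $\eta$, such that $x\in F(b^*)$, where

$$b^*_k=\begin{cases}s(\tau\ell_ku+\eta b_k),&k\in E,\\ s\tau\,(g^k(u)+C_0\eta),&k\notin E,\end{cases}$$

and such that $f(x)\le(1-s\tau)f(x')+s\tau(f(u)+C_0\eta)$. Taking the infimum over $x'$ gives

$$\mu(b^*)\le\mu+s\tau\,(f(u)-\mu+C_0\eta).\tag{14}$$

Now fix $\eta$ so that $(C_0+1)\eta$ is smaller than the margin in each of the finitely many strict inequalities in (3) and (13). For $u=u_{I,T}$, the right side of (14) is then at most $\mu-s\eta\tau$.

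To prove (i), we may assume that $\tau=\Phi(b)>0$. Let $I=\{k:b_k<\tau\}$. By the definition of $\Phi$, the pair $(I,T)$ is inadmissible. Take $u=u_{I,T}$. For $k\in I$, (13) gives $b_k^*\le b_k$. For $k\notin I$, we have $\tau\le b_k$, and so $b^*_k\le Csb_k$. Fix $s\le s(\eta)$ with $Cs\le1$. Then $b^*\le b$, and

$$\mu(b)\le\mu(b^*)\le\mu-s\eta\,\Phi(b).$$

To prove (ii), set $\theta=s\eta$, and let $b\neq0$. If $\Psi(b)\ge|b|$, take $\tau=\Psi(b)$. Then $(\mathcal P,T)$ is inadmissible, and we take $u=u_{\mathcal P,T}$. If $\Psi(b)<|b|$, take $\tau=|b|$ and $u=0$. In both cases,

$$b_k^*\le\theta b_k\quad(k\in E),\qquad b^*_k\le-\theta\tau\le\theta b_k\quad(k\notin E).$$

By (14), $\mu-\mu(\theta b)\ge\theta\Psi(b)$ in the first case. In the second,

$$\mu-\mu(\theta b)\ge-C|b|\ge\Psi(b)-(C+1)|b|.\qquad\square$$

**Corollary 4.1.** Assume (A), and let $\mu$ be finite. Then (2) holds for some finite nonempty set $\mathcal S\subset\{0,1,2,4,6,\dots\}^m$. Conversely, for every such $\mathcal S$, (2) holds for some program with a polyhedral objective, $m$ convex polynomial constraints that are relaxed, and further linear constraints that are held fixed.

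**Proof.** For $b\ge0$, we have $\alpha b\asymp\max\{b_k:\alpha_k>0\}$. By Lemma 3.1 and distributivity, $\Phi$ is comparable to a finite minimum of finite maxima of terms $b_k^{1/\nu}$, with $\nu=1$ or $\nu$ even. In each maximum, keep only the largest $\nu$ for each $k$, and replace the maximum by a sum. This gives (2).

Conversely, let $Q$ consist of $1$ and the nonzero entries of the vectors in $\mathcal S$. In the variables $y_{kq}\ge0$, $k\in\mathcal P$, $q\in Q$, set

$$g^k(y)=\sum_{q\in Q}y_{kq}^q,\qquad f(y)=-\min_{\nu\in\mathcal S}\sum_{k:\,\nu_k\ne0}y_{k\nu_k}.$$

Then $\mu=0$. Every point of $F(b)$ has $y_{kq}\le b_k^{1/q}$, and the point $y_{kq}=(b_k/|Q|)^{1/q}$ lies in $F(b)$. So (2) holds. □

**Example 4.1.** Add the objective $f=-x_3$ to Example 3.1. For $b\in[0,1]^4$,

$$-\mu(b)=\min\big\{(b_3+\sqrt{b_1+b_2})^{1/4},\ b_4^{1/6}\big\}\asymp\min\big\{b_1^{1/8}+b_2^{1/8}+b_3^{1/4},\ b_4^{1/6}\big\}.$$

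The two terms correspond to two different ways of deducing that $x_3=0$ on $F$. Along a ray $tb$, with $b\ge0$, the gain is zero or has order $t^{1/4}$ or $t^{1/6}$. The eighth roots govern curves such as $(t,0,0,\sqrt t)$. Thus (2) contains information that the orders along rays do not.

**Example 4.2.** Analyticity cannot be weakened to differentiability. Modifying Ref. 1, Example 3.2, let $g^3$ be the squared distance to the cone

$$\{x\in R^3:x_1,x_2\ge0,\ 2x_1x_2\ge x_3^2\},$$

and let $g^1=x_1$, $g^2=x_2$, $f=-x_3$. Then $\mu(b_1,b_2,0)=-\sqrt{2b_1b_2}$ for $b_1,b_2\ge0$. Along $(t,t^2,0)$, the gain has order $t^{3/2}$, whereas (2) permits only the exponents $1/\nu$ and $2/\nu$. Faithful convexity is not enough either: $f(x)=-x$ and $g^1(x)=|x|^3$ give a cube root.

## 5. Marginal Value Formula

Along a ray, the constant factors can be removed. We now suppose that $f$ and all the $g^k$ are analytic and that $\mu$ is attained. Put $g^0=f-\mu$, and apply Sections 2 and 3 to the enlarged system

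$$g^k(x)\le0,\qquad k=0,\dots,m.$$

From here on, $E,D,\ell_k,r_k,a_j,\sigma_k$ refer to this system. Thus $0\in E$, and the origin is an optimal solution at which the constraints outside $E$ are strict. The symbols $F(b)$ and $\mu(b)$ keep their meaning.

Fix a feasible $b$ and a point $u\in F(b)$. Define

$$b_0'=1,\qquad b'_k=b_k-\ell_ku\quad(k\in E\setminus\{0\}),\qquad b'_k=0\quad(k\notin E).$$

For $k\in E\setminus\{0\}$, we have $b_k'\ge r_k(u)\ge0$. By (5), for $k\in E$,

$$b_k'=0\quad\Longrightarrow\quad a_ju=0\ \text{ for all }j\in J_k.\tag{15}$$

By Lemma 3.1, one of two things happens for all small $t>0$. Either

$$\sigma_k(tb')=c_kt^{1/n_k},\qquad c_k>0,\quad n_k\in\{1,2,4,6,\dots\},$$

or $\sigma_k(tb')=0$, in which case we set $n_k=0$. In the latter case, (7) gives a circuit with $\alpha_k>0$ and $\alpha b'=0$, so that $b'_k=0$. In particular, $N=n_0$ is positive.

Assign the *level* $n_k$ to the form $\ell_k$, and the level $q_jn_{k(j)}$ to the form $a_j$. For $i\ge0$, let $L_i$ be the common null space of the forms of level at most $i$. These subspaces decrease to $D$. Set

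$$X_i=L_{i-1}\cap L_i^\perp\quad(i\ge1),\qquad X=\bigoplus_iX_i,\qquad\Delta_ty=\sum_it^{1/i}y_i,$$

where $y_i$ denotes the component of $y\in X$ in $X_i$. Then $L_0=X\oplus D$. For $n_k\ge1$, put

$$\hat g^k(y)=\lim_{t\downarrow0}t^{-1/n_k}g^k(\Delta_ty),\qquad\hat b_k=\begin{cases}b_k',&n_k=1,\\0,&n_k>1.\end{cases}\tag{16}$$

The *model program* is

$$\text{(M)}\qquad\hat\mu=\inf\{\hat g^0(y):y\in X,\ \hat g^k(y)\le\hat b_k\text{ for all }k\in E\setminus\{0\}\text{ with }n_k\ge1\}.$$

**Theorem 5.1.** Suppose that $f$ and all the $g^k$ are analytic, that $\mu$ is attained, and that $u\in F(b)$. Then the limits in (16) exist and are convex polynomials. Program (M) satisfies Slater's condition and has an optimal solution. As $t\downarrow0$,

$$\mu(tb)=\mu+t\,\ell_0u+\hat\mu\,t^{1/N}+o(t^{1/N}).\tag{17}$$

Either $N=1$, or $N$ is even and $\hat\mu<0$. Every Lagrange multiplier vector $\hat\lambda$ of (M) satisfies

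$$\hat\mu=-N\sum_{k\ne0,\ n_k=1}\hat\lambda_kb'_k.\tag{18}$$

**Proof.** Let $n_k\ge1$. Since $\ell_k$ vanishes on $X_i$ for $i>n_k$,

$$t^{-1/n_k}\ell_k\Delta_ty\to\ell_ky_{n_k}.$$

If $e\in X_i$ and $j\in J_k$, then $a_je=0$ unless $q_jn_k\ge i$. By (4), the order of $r_k$ along $e$ is at least $i/n_k$. Apply Lemma 2.1 with $\omega=1/n_k$, using a basis of each $X_i$ with weight $1/i$, together with the vector $u$ with weight $1$. Since $\operatorname{ord}(u)\ge2>\omega$, the limit does not depend on the coefficient of $u$. Therefore, $\hat g^k$ is a convex polynomial, and both (16) and

$$t^{-1/n_k}\big[g^k(tu+\Delta_ty)-t\ell_ku\big]\to\hat g^k(y)\tag{19}$$

hold uniformly on bounded subsets of $X$.

If $n_k=0$, then $\ell_k$ and the forms $a_j$, $j\in J_k$, vanish on $X$. Since $b_k'=0$, (15) gives

$$g^k(tu+\Delta_ty)=tb_k\quad\text{for all }y\in X.\tag{20}$$

We claim that there is a bounded set $Y\subset X$ such that, for small $t$,

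$$g^k(z)\le tb_k'\ \text{ for all }k\in E\quad\Longrightarrow\quad z\in\Delta_tY+D.\tag{21}$$

Indeed, by (9), the forms of level $0$ vanish at $z$, and those of level $i\ge1$ are $O(t^{1/i})$ there. So $z\in L_0$. As $X_i\subset L_i^\perp$, the component of $z$ in $X_i$ is a linear function of the values of the forms of level at most $i$. It is therefore $O(t^{1/i})$, which proves (21).

The right-hand side $tb'\ge0$ is feasible for the enlarged system. By Theorem 3.1(iii) and (21), for small $t$ there is $y^t\in Y$ with

$$g^k(\Delta_ty^t)\le\varepsilon tb'_k-\tfrac12\varepsilon c_kt^{1/n_k}\quad\text{whenever }n_k\ge1.$$

A limit point $\bar y$ satisfies $\hat g^k(\bar y)<\hat b_k$ for all these $k$, including $k=0$. This proves Slater's condition. If $N>1$, then $\hat b_0=0$, and it also proves that $\hat\mu<0$.

Put

$$\phi(t)=t^{-1/N}\big[\mu(tb)-\mu-t\ell_0u\big].$$

If $y$ is strictly feasible for (M), then (3), (19), and (20) show that $tu+\Delta_ty\in F(tb)$ for small $t$. Hence $\limsup\phi(t)\le\hat g^0(y)$. The strictly feasible points are dense in the feasible set of (M), and so

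$$\limsup_{t\downarrow0}\phi(t)\le\hat\mu.\tag{22}$$

For the opposite inequality, note that $tu\in F(tb)$ for $0\le t\le1$. Let $x\in F(tb)$ satisfy $f(x)\le f(tu)$, and put $z=(x-tu)/2$. Convexity gives $2g^k(z)\le g^k(x)+g^k(-tu)$. Thus

$$2g^k(z)\le tb_k'+r_k(-tu)\quad(k\in E\setminus\{0\}),\qquad2g^0(z)\le r_0(tu)+r_0(-tu).$$

The terms $r_k(\pm tu)$ are $O(t^2)$, and they vanish if $b_k'=0$, by (15). So, for small $t$, the point $z$ satisfies the hypothesis of (21), and

$$x\in tu+\Delta_t(2Y)+D.$$

In particular, $\mu(tb)$ is finite. Choose such a point $x^t$ with $f(x^t)\le\mu(tb)+t^2$, and write $x^t\in tu+\Delta_ty^t+D$ with $y^t\in2Y$. Take a sequence $t\downarrow0$ along which $\phi(t)$ tends to its lower limit and $y^t$ converges to some $y$. By (19), $y$ is feasible for (M), and

$$\liminf_{t\downarrow0}\phi(t)=\hat g^0(y)\ge\hat\mu.$$

With (22), this proves (17) and shows that $y$ solves (M).

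Finally, $\hat g^k(\Delta_sy)=s^{1/n_k}\hat g^k(y)$ for $s>0$. So the value of (M) with right-hand side $s\hat b$ is $s^{1/N}\hat\mu$. For a multiplier vector $\hat\lambda$, it follows that

$$s^{1/N}\hat\mu\ge\hat\mu-(s-1)\sum_{k\ne0}\hat\lambda_k\hat b_k,\qquad s>0,$$

with equality at $s=1$. Differentiating there gives (18). □

**Example 5.1.** On $R^2$, let

$$f=e^{-x_2},\qquad g^1=e^{x_1}-1-x_1,\qquad g^2=\cosh x_2-1-x_1.$$

Then $F=\{0\}$ and $\mu=1$, and there is no Lagrange multiplier. For $b>0$ and $u=0$, we find $n_1=1$, $n_2=2$, and $N=4$. The spaces $X_2$ and $X_4$ are the $x_1$-axis and the $x_2$-axis. Program (M) is

$$\min\{-y_4:\ \tfrac12y_2^2\le b_1,\ \tfrac12y_4^2-y_2\le0\},$$

and therefore

$$\mu(tb)=1-(8b_1t)^{1/4}+o(t^{1/4}).$$

**Remark 5.1.** For $b>0$, we may take $u=0$. The levels and the polynomials $\hat g^k$ are then the same for all such $b$, and (17)–(18) become

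$$\mu(tb)=\mu-N\,t^{1/N}\sum_{k\ne0,\ n_k=1}\hat\lambda_kb_k+o(t^{1/N}).$$

The multipliers of (M), which always exist and may depend on $b$, thus serve as shadow prices on the scale $t^{1/N}$.

**Remark 5.2.** To summarize, under (A), the forms $\ell_k,a_j$ and the integers $q_j$ determine the small feasible perturbations up to a scale factor. Together with the list of admissible pairs, they determine the gain from every relaxation in $[0,1]^m$ up to constant factors. The constants depend on the program, and the lists of circuits and of admissible pairs may be exponentially long. We make no claim about computing them efficiently.

## References

1. WOLKOWICZ, H., *A Strengthened Test for Optimality*, Journal of Optimization Theory and Applications, Vol. 35, pp. 497–515, 1981.
2. ABRAMS, R. A., and KERZNER, L., *A Simplified Test for Optimality*, Journal of Optimization Theory and Applications, Vol. 25, pp. 161–170, 1978.
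3. WOLKOWICZ, H., *Shadow Prices for an Unstable Convex Program*, Utilitas Mathematica, Vol. 18, pp. 119–139, 1980.
4. ZLOBEC, S., *Regions of Stability for Ill-Posed Convex Programs*, Aplikace Matematiky, Vol. 27, pp. 176–191, 1982.
5. ROCKAFELLAR, R. T., *Ordinary Convex Programs without a Duality Gap*, Journal of Optimization Theory and Applications, Vol. 7, pp. 143–148, 1971.
6. BORWEIN, J. M., and WOLKOWICZ, H., *Regularizing the Abstract Convex Program*, Journal of Mathematical Analysis and Applications, Vol. 83, pp. 495–530, 1981.
7. RAMANA, M. V., *An Exact Duality Theory for Semidefinite Programming and Its Complexity Implications*, Mathematical Programming, Vol. 77, pp. 129–162, 1997.
8. WANG, T., and PANG, J. S., *Global Error Bounds for Convex Quadratic Inequality Systems*, Optimization, Vol. 31, pp. 1–12, 1994.
9. BORWEIN, J. M., LI, G., and YAO, L., *Analysis of the Convergence Rate for the Cyclic Projection Algorithm Applied to Basic Semialgebraic Convex Sets*, SIAM Journal on Optimization, Vol. 24, pp. 498–527, 2014.
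10. YI, M., LI, G., and PONG, T. K., *Error Bound for Convex Inequality Systems via Error-Bound Residual Functions*, arXiv:2612.36997, 2026.
11. BONNANS, J. F., *Directional Derivatives of Optimal Solutions in Smooth Nonlinear Programming*, Journal of Optimization Theory and Applications, Vol. 73, pp. 27–45, 1992.
12. BONNANS, J. F., and SHAPIRO, A., *Perturbation Analysis of Optimization Problems*, Springer, New York, New York, 2000.
13. SCHULZ, H., *Convex Hypersurfaces of Finite Type and the Asymptotics of Their Fourier Transforms*, Indiana University Mathematics Journal, Vol. 40, pp. 1267–1275, 1991.
14. HA, M. L., and HA, H. V., *Łojasiewicz Inequalities in a Certain Class of Smooth Functions*, arXiv:2311.03298, 2023.
15. ROCKAFELLAR, R. T., *Convex Analysis*, Princeton University Press, Princeton, New Jersey, 1970.
16. HOFFMAN, A. J., *On Approximate Solutions of Systems of Linear Inequalities*, Journal of Research of the National Bureau of Standards, Vol. 49, pp. 263–265, 1952.
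17. KNUTH, D. E., *A Generalization of Dijkstra's Algorithm*, Information Processing Letters, Vol. 6, pp. 1–5, 1977.
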